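# On the poles produced by untruncated subspace algorithms in the high-dimensional Gaussian case

Claude

*Autonomous unpublished manuscript*

**Résumé –** Nous étudions les pôles que deux algorithmes classiques, employés sans troncature, déduisent de $N$ échantillons d'un bruit blanc gaussien complexe de dimension $M$, éventuellement accompagné d'un signal gaussien de dimension fixe. Le nombre $L$ de retards est fixe et $N/M\to d$. Pour l'algorithme de régression et $d>L+1$, nous calculons la loi limite des pôles, le rayon du disque qui la porte et les limites des pôles extérieurs à ce disque. Pour l'algorithme de Ho–Kalman et $d>2L+1$, la loi limite existe aussi, mais son support n'est pas borné.

**Abstract –** We study the $ML$ poles of the state space models that two classical algorithms fit, without rank truncation, to $N$ samples of an $M$-dimensional complex Gaussian white noise. The noise covariance is any positive definite matrix, and a stationary Gaussian signal of fixed dimension may be present. The number $L$ of lags is fixed and $N/M\to d$. For the regression algorithm, which amounts to least squares vector autoregression, and for $d>L+1$, we prove that the distribution of the poles converges to an explicit law. Its support is a disc whose radius solves an explicit polynomial equation. We also find the limits of all the poles outside the disc. There are none without signal, and for an autoregressive signal of order at most $L$ they are exactly the true poles outside the disc. For the Ho–Kalman algorithm and $d>2L+1$, we prove that the limit law exists and has unbounded support, so that a positive proportion of the poles are unstable.

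## 1 Introduction

The autocovariances of a time series $(y_n)$ with rational spectrum have the form $CA^{k-1}G$ for $k\ge1$. The eigenvalues of $A$, called the poles, give the frequencies and damping rates of the series. Subspace algorithms [20] estimate $A$ from the matrices
$$\hat R_k=\frac1N\sum_{n=1}^N y^L_{n+k}\,y_n^{L*},\qquad y_n^L=(y_n^T,\dots,y_{n+L-1}^T)^T .$$
The matrix $\hat R_L$ is the empirical autocovariance between the future and the past.

There are two classical ways to proceed. The first uses the leading singular vectors of $\hat R_L$, possibly weighted, to form a state from $y_n^L$, and regresses the next state on the current one. The second, the Ho–Kalman form of the principal component algorithm, compares a factorization of $\hat R_L$ with $\hat R_{L+1}$. When all the singular values are kept, they return, up to similarity,
$$\hat A=\hat R_1\hat R_0^{-1}\qquad\text{and}\qquad \tilde A=\hat R_{L+1}\hat R_L^{-1}.\tag{1}$$
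The first is also the companion matrix of the least squares autoregression of order $L$.

Tieplova, Loubaton and Pastur [19] found the limit distribution of the singular values of $\hat R_L$ for white noise when $M$ and $N$ are comparable. Their aim was to prepare an analysis of these algorithms in that regime. We study here the poles that the algorithms return. This is a non-Hermitian problem, and the singular values do not determine its answer.

For $\hat A$, we obtain the limit law, its support and the outliers. For example, with twenty samples per dimension and four lags, white noise produces poles that fill a disc of radius $0.74$. For $\tilde A$, we show that the poles spread arbitrarily far from the origin. The truncated algorithms are not treated.

The computation rests on a recursion in the number of lags. In an auxiliary model, $|\det(z-\hat A)|$ is governed by $M$ numbers in $[0,1]$. Each new lag multiplies them by $|z|$, treats them as population canonical correlations, and replaces them by the corresponding sample canonical correlations. To return to the actual data, we bound a least singular value through the gradient of a determinant.

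We now turn to earlier work. The papers [13, 18] develop [19] and consider singular values and canonical correlations, but not poles. The complex eigenvalues of a single $M\times M$ autocovariance matrix are studied in [3, 21]. Onatski and Uhlig [16] show that fitted autoregressive roots approach the unit circle when $M$ is fixed and $L$ grows, with $\log N\ll L\ll N^{1/3}$. Matrix polynomials with independent Gaussian coefficients are treated in [1], whereas fitted coefficients are neither independent nor Gaussian. For $L=1$ our law is that of a truncated Haar unitary matrix [22]. We know of no earlier determination of the law or of its radius for $L\ge2$.

Several ideas are borrowed. The replacement of a shift by a Haar matrix comes from Bykhovskaya and Gorin [4]. Lemma 1 is the block version [8] of a factorization of Killip and Nenciu [11]. The expansions in Lemma 6 go back to James [10], and the angles in Lemma 7 were suggested by Nazarov's circuit theory [15]. Unbiased outliers are known for additive perturbations of non-Hermitian matrices [2].

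## 2 Assumptions and notations

The integers $L\ge1$ and $K\ge0$ are fixed, and $N/M\to d$ with $L+1<d<\infty$. We put $c=L/d$, the limit of $ML/N$, and $m_k=d-k-1$. The observations are
$$y_n=B_N\begin{pmatrix}x_n\\ e_n\end{pmatrix},\qquad 1\le n\le N+2L.\tag{2}$$
Here $B_N$ is any deterministic invertible matrix, and the $e_n$ are independent standard complex Gaussian vectors of dimension $M-K$. The $K$-dimensional series $x$ is centred, stationary, circular Gaussian and independent of $e$. Its law does not depend on $N$, its autocovariances are summable, and its spectral density $f$ is positive definite. We write $R_k=\mathbb E\,x^L_{n+k}x_n^{L*}$.

The case $K=0$ is the white noise of [19], with no bounds required on its covariance $R$. A signal $Hs_n$ added to such a noise leads to (2) when $H^*R^{-1}H$ is fixed. The matrix $B_N$ only conjugates the matrices (1), so we take $B_N=I$.

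"W.h.p." means with probability tending to one. The letter $C$ denotes constants independent of $N$, which may depend on a fixed complex parameter. We write $\mathcal N(X,\varepsilon)$ for the number of singular values of $X$ in $[0,\varepsilon]$. For a contraction $\alpha$, we put $D_\alpha=(I-\alpha^*\alpha)^{1/2}$. Wishart matrices are complex, of size $M$ and unnormalized, and $G$ is an $M\times M$ standard Gaussian matrix.

## 3 The main results

Let $r_*$ be the positive solution of
$$\sum_{k=1}^L\frac{\beta_k}{r_*^{2k}}=1,\qquad \beta_k=\frac{d-L}{(d-L+k-1)(d-L+k)}.\tag{3}$$
Since $\sum\beta_k=c$, we have $r_*<1$. For $0<r<1$, define
$$u(r)=\max_{\theta_0,\dots,\theta_{L-1}\in[0,\pi/2]}\ \sum_{k=0}^{L-1}\Big[\log(\cos^2\theta_k+r^2\sin^2\theta_k)+2m_k\log\cos(\vartheta_{k+1}-\theta_k)\Big],\tag{4}$$
where $\vartheta_k=\arctan(r\tan\theta_k)$ for $k<L$, and $\vartheta_L=\pi/2$.

**Theorem 1** *Under the assumptions of Section 2, the empirical eigenvalue distribution of $\hat A$ converges weakly in probability to the rotation invariant probability measure $\mu$ given by*
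$$\mu(|z|\le r)=\frac{r\,u'(r)}{2L},\qquad 0<r<1.$$
*This measure is absolutely continuous. Its support is the whole disc $|z|\le r_*$, and its density is real analytic on $0<|z|<r_*$.*

For $L=1$ we find $r_*^2=1/d$ and $\mu(|z|\le r)=(d-1)r^2/(1-r^2)$ for $r\le r_*$. For $L=2$, the radius solves $d(d-1)r^4-dr^2-(d-2)=0$.

The singular value law of [19] does not depend on $L$ once $c$ is given, but the law of the poles does. If $L\to\infty$ in (3) with $c$ fixed, a Riemann sum gives $1-r_*\sim\kappa/(2L)$, where
$$\int_0^1\frac{c(1-c)e^{\kappa t}}{(1-c+ct)^2}\,dt=1.$$

Theorem 1 leaves room for $o(M)$ poles outside the disc. To locate them, put
$$\varphi(w)=\frac{1-w}{1-\sum_{k=1}^L\beta_kw^k}=\sum_{k\ge0}\varphi_kw^k,\qquad \Delta(z)=\det\sum_{k\ge0}\varphi_kz^{-k}R_k,$$
with $\Delta=1$ if $K=0$. By (3), $\varphi$ is holomorphic for $|w|<r_*^{-2}$. Thus $\Delta$ is holomorphic for $|z|>r_*$, and $\Delta(\infty)\neq0$.

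**Theorem 2** *Under the assumptions of Section 2, let $r>r_*$ be such that $\Delta$ has no zero of modulus $r$. Then, w.h.p., $\hat A$ has as many eigenvalues in $|z|>r$ as $\Delta$ has zeros there, with multiplicities, and these eigenvalues converge in probability to these zeros. If $K=0$, the spectral radius of $\hat A$ converges in probability to $r_*$.*

Suppose that $x$ is an autoregression of order at most $L$, with $KL\times KL$ companion matrix $A$. Then $R_k=A^kR_0$ for $k\ge0$, so $\Delta(z)=\det\varphi(A/z)\det R_0$. This gives the following threshold.

**Corollary 1** *For such a signal, the limits of the outlying eigenvalues of $\hat A$ are exactly the eigenvalues of $A$ of modulus larger than $r_*$.*

These poles are therefore estimated consistently with no correction, and smaller ones produce no outlier. The second algorithm behaves quite differently.

**Theorem 3** *Assume in addition that $d>2L+1$. Then the empirical eigenvalue distribution of $\tilde A$ converges weakly in probability to a rotation invariant probability measure $\tilde\mu$, which depends only on $d$ and $L$. Moreover, $\tilde\mu(|z|>r)>0$ for every $r$.*

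The proof traces this instability to the singularity at zero of the density found in [19, Proposition 1].

All the limit laws are obtained from the following standard fact [17, Section 3]. Let $\mu_N$ be random probability measures such that $\int\log^+|\lambda|\,d\mu_N$ is bounded in probability. Suppose that $\int\log|z-\lambda|\,d\mu_N\to\mathcal U(z)$ in probability, for almost every $z$ in an open set. Then, on this set, $\mu_N$ converges vaguely in probability to $(2\pi)^{-1}$ times the Laplacian of $\mathcal U$. Indeed, the potentials are bounded in $L^2_{\rm loc}$ in probability, so one can pass to the limit in Green's formula.

For the eigenvalues of $X_1X_0^{-1}$, of size $ML$, Jensen's formula gives
$$\int\log^+|\lambda|\,d\mu_N\le\log(\|X_0\|+\|X_1\|)-\frac1{ML}\log|\det X_0|.\tag{5}$$

## 4 Comparison with a unitary model

Put $\ell=L+1$ in the proofs of Theorems 1 and 2, and $\ell=2L+1$ in that of Theorem 3. Thus $d>\ell$. We build two auxiliary models from white noise ($K=0$).

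The *periodic model*, marked by $\circ$, is obtained by setting $y_{N+n}=y_n$. Let $\zeta_j=e^{2\pi ij/N}$, $Z=\mathrm{diag}(\zeta_j)$ and $\xi_j=N^{-1/2}\sum_{n=1}^N\zeta_j^{-n}y_n$. The matrix $\Xi=(\xi_1,\dots,\xi_N)$ is standard Gaussian, and
$$\hat R_k^\circ=(\Gamma_{k+i-j})_{0\le i,j<L},\qquad \Gamma_k=N^{-1}\Xi Z^k\Xi^*.$$

In the *unitary model*, marked by a prime, $Z$ is replaced by the diagonal matrix $Z'$ of the eigenvalues of an independent Haar unitary matrix, ordered by argument. Write $\Xi=\sqrt N\,\Gamma_0^{1/2}E^*V$, where $E$ consists of the first $M$ columns of $I_N$, and $V$ is Haar and independent of $\Gamma_0$. Then $U=VZ'V^*$ is Haar, and
$$\Gamma'_k=\Gamma_0^{1/2}E^*U^kE\,\Gamma_0^{1/2}.$$
Since $\mathbb E|\mathrm{Tr}\,U^k|^2=k$ for $1\le k\le N$, the Erdős–Turán inequality gives $\mathbb E\|Z-Z'\|=O(N^{-2/3})$.

We call *$n$-corner* the upper left $M\times M$ block $\alpha$ of a Haar unitary matrix of size $n\ge2M$. Its law is bi-unitarily invariant, with density proportional to $\det(I-\alpha^*\alpha)^{n-2M}$. The eigenvalues of $\alpha^*\alpha$ are distributed as those of $(GG^*+W)^{-1}GG^*$, where $W$ is an independent Wishart matrix with $n-M$ degrees of freedom. If $n/M$ has a limit larger than $2$, it follows that $\|\alpha\|\le1-1/C$ w.h.p., and that $\mathbb E\,\mathrm{Tr}(I-\alpha^*\alpha)^{-2}\le CM$.

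**Lemma 1** *There are independent $(N-jM)$-corners $\alpha_j$, $0\le j\le\ell-2$, and an orthonormal basis starting with $E$, with the following properties for $1\le k<\ell$. The columns of $E,\dots,U^{k-1}E$ span the first $k$ blocks, and the compression of $U$ to these blocks is*
$$U_{[k]}=\Theta_0\cdots\Theta_{k-2}(I\oplus\alpha_{k-1}),\qquad \Theta_j=\begin{pmatrix}\alpha_j&D_{\alpha_j^*}\\D_{\alpha_j}&-\alpha_j^*\end{pmatrix},$$
*where $\Theta_j$ acts on blocks $j$ and $j+1$. Moreover, $\Gamma'_k-P_k\alpha_{k-1}Q_k$ depends only on $\Gamma_0,\alpha_0,\dots,\alpha_{k-2}$, where*
$$P_k=\Gamma_0^{1/2}D_{\alpha_0^*}\cdots D_{\alpha_{k-2}^*},\qquad Q_k=D_{\alpha_{k-2}}\cdots D_{\alpha_0}\Gamma_0^{1/2}.$$

*Proof.* A change of basis that fixes $E$ and depends only on $UE$ brings $UE$ to the blocks $\alpha_0,D_{\alpha_0},0$. Then $U=\Theta_0(I_M\oplus U_1)$, and by right invariance $U_1$ is Haar and independent of $\alpha_0$. Repeat with $U_1$. The later changes of basis commute with the factors already extracted. The resulting matrix is block Hessenberg, with invertible subdiagonal blocks $D_{\alpha_j}$.

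Finally, $E^*U^kE=E^*U_{[k]}^kE$. Starting from $E$, the last block is first reached after $k-1$ steps, so $\alpha_{k-1}$ acts only in the last step. ∎

By [12], the spectrum of $N^{-1}\sum y_n^\ell y_n^{\ell*}$ lies w.h.p. in any given neighbourhood of $[(1-\sqrt{\ell/d})^2,(1+\sqrt{\ell/d})^2]$. The periodic version contains all but $\ell-1$ of the terms of this sum. Hence the following event $\mathcal E$ holds w.h.p.:

* the data matrix has norm at most $C\sqrt N$, and $\|Z-Z'\|\le N^{-1/2}$;
* $\hat R_0$, $(\Gamma_{i-j})_{i,j<\ell}$ and $(\Gamma'_{i-j})_{i,j<\ell}$ have their spectra in $[1/C,C]$;
* $\|\alpha_j\|\le1-1/C$ for all $j$.

**Lemma 2** *Let $\alpha$ be an $n$-corner, with $\lim n/M\in(2,\infty)$. Then $\mathbb E\,\mathcal N(\alpha+B,\varepsilon)\le CM\varepsilon^{2/3}$ for all deterministic $B$ and all $\varepsilon>0$.*

*Proof.* Put $X=\alpha+B$, $F=X(X^*X+\varepsilon^2)^{-1}$ and $h=\varepsilon\,\mathrm{Tr}(X^*X+\varepsilon^2)^{-1}$. Then $\sum_{i,j}\partial F_{ij}/\partial X_{ij}=h^2$ and $\mathrm{Tr}\,F^*F\le h/\varepsilon$. Integration by parts and the Cauchy–Schwarz inequality give
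$$(\mathbb Eh)^2\le\mathbb Eh^2=(n-2M)\,\mathbb E\,\mathrm{Tr}\,F(I-\alpha^*\alpha)^{-1}\alpha^*\le CM^{3/2}(\mathbb Eh/\varepsilon)^{1/2}.$$
So $\mathbb Eh\le CM\varepsilon^{-1/3}$. Finally, $\mathcal N(X,\varepsilon)\le2\varepsilon h$. ∎

**Lemma 3** *Let $g$ be a centred real Gaussian vector of dimension $O(N)$, with covariance between $I/C$ and $CI$. Let $p$ be a complex polynomial of bounded degree $D$. With probability at least $1-N^{-2}$,*
$$\sup_{|x|\le N}\big(|p(x)|+|\nabla p(x)|\big)\le N^C|p(g)|.$$

*Proof.* The Hermite expansion bounds the left side by $N^C\|p(g)\|_{L^2}$. The Carbery–Wright inequality [5] states that $\mathbb P(|p(g)|<\varepsilon\|p(g)\|_{L^2})\le C_D\varepsilon^{1/D}$. ∎

**Lemma 4** *Let $X$ be a fixed linear combination of $\hat R_0,\dots,\hat R_{\ell-L}$. Assume that*

*(a) $\mathbb E[\mathcal N(X',\varepsilon)1_{\mathcal E}]\le CM\varepsilon^a$ for some $a>0$ and all $\varepsilon>0$;*

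*(b) $\|(X^\circ)^{-1}\|\le N^C$ w.h.p.*

*Then, for every $K$, $M^{-1}(\log|\det X|-\log|\det X'|)\to0$ in probability.*

*Proof.* On $\mathcal E$, the ordered singular values of $X^\circ$ and $X'$ differ by $O(N^{-1/2})$. Those above $N^{-1/4}$ contribute $o(M)$ to the difference of the logarithms. By (a) and (b), the others contribute $O_P(MN^{-a/4}\log N)$. This compares $X'$ with $X^\circ$.

Let $K=0$. The matrix $X-X^\circ$ has bounded rank and norm, so (b) gives $|\det X|\le N^C|\det X^\circ|$ w.h.p. The samples $y_{N+1},\dots,y_{N+\ell-1}$ enter only boundedly many rank one terms of $X$. Hence $\det X$ is a polynomial of bounded degree in their real and imaginary parts. Its value at $(y_1,\dots,y_{\ell-1})$ is $\det X^\circ$, so Lemma 3 gives $|\det X^\circ|\le N^C|\det X|$ w.h.p.

Lastly, $\det X$ has degree at most $2KL$ in the first $K$ rows of the data. Apply Lemma 3 to these rows, once when they are white and once when they equal $x$. The two values of $\log|\det X|$ differ by $O(\log N)$ w.h.p. ∎

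**Lemma 5** *For almost every $z$ with $|z|<1$, condition (b) holds for $X=z\hat R_0-\hat R_1$.*

*Proof.* We work in the periodic model, on $\mathcal E$, and omit the mark $\circ$. Let $a(\zeta)$ be the block column with blocks $I,\zeta I,\dots,\zeta^{L-1}I$, and let $v_j=a(\zeta_j)\xi_j$. Then
$$X=(z-\hat A)\hat R_0=N^{-1}\sum_j(z-\zeta_j)v_jv_j^*.$$
For almost every $z$, $\det X\ne0$ almost surely. It has degree at most $2L$ in each row of $\Xi$. By Lemma 3 and a union bound, all the derivatives of $\log\det X$ are at most $N^C$ w.h.p.

As $\hat A$ is a companion matrix, $(\zeta-\hat A)a(\zeta)$ vanishes except for its last block, which is a monic matrix polynomial $\Phi(\zeta)$. Consequently
$$(z-\zeta)(z-\hat A)^{-1}a(\zeta)=a(\zeta)-a(z)\Phi(z)^{-1}\Phi(\zeta).$$
With $K_j=a(\zeta_j)^*\hat R_0^{-1}a(z)$, we get
$$N\,\partial_{\bar\xi_j}\log\det X=a(\zeta_j)^*\hat R_0^{-1}v_j-K_j\Phi(z)^{-1}\Phi(\zeta_j)\xi_j .$$
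Since $\Phi$ is monic, $N^{-1}\sum_j\Phi(\zeta_j)\xi_j\xi_j^*\Phi(\zeta_j)^*\ge I/C$. If $\|K_j^{-1}\|\le C$ for all $j$, it follows that $\|\Phi(z)^{-1}\|\le N^C$. The companion structure then gives (b).

To bound $K_j^{-1}$, identify $p\in\mathbb C^{ML}$ with the polynomial $p(\omega)=\sum_{i<L}p_i\omega^i$, and put $\langle p,q\rangle=q^*\hat R_0p$. This norm is equivalent to the Euclidean one, and multiplication by $\omega$ is isometric on polynomials of degree at most $L-2$.

Fix $x\in\mathbb C^M$, and take $p=\hat R_0^{-1}a(z)x$ and $\omega_0=\bar\zeta_j$. Then $K_jx=p(\omega_0)$, and $p$ is orthogonal to every polynomial that vanishes at $\bar z$. Write $p=p(\omega_0)+h$ with $h=(\omega-\omega_0)g$, and let $q=(\omega-\bar z)g$. The isometry gives $\mathrm{Re}(\bar\omega_0\langle h,g\rangle)=-\|h\|^2/2$, so that
$$\mathrm{Re}\,\frac{\langle h,q\rangle}{1-z\omega_0}=\frac{1-|z|^2}{2|1-z\omega_0|^2}\,\|h\|^2 .$$
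On the other hand, $|\langle h,q\rangle|=|\langle p(\omega_0),q\rangle|\le C|p(\omega_0)|\,\|h\|$. Hence $\|h\|\le C|p(\omega_0)|$, and $|x|\le C\|p\|\le C|K_jx|$. ∎

## 5 Proof of Theorem 1

### 5.1 A recursion in the number of lags

For a strict contraction $\alpha$ and a contraction $b$, put
$$\mathcal M_\alpha(b)=-\alpha+D_{\alpha^*}b(I-\alpha^*b)^{-1}D_\alpha=D_{\alpha^*}^{-1}(b-\alpha)(I-\alpha^*b)^{-1}D_\alpha .$$
This is a classical automorphism of the matrix ball. Its inverse is $\mathcal M_{-\alpha}$, and it preserves the measure $\det(I-b^*b)^{-2M}db$. Also,
$$I-\mathcal M_\alpha(b)^*\mathcal M_\alpha(b)=F^*F,\qquad F=D_b(I-\alpha^*b)^{-1}D_\alpha.\tag{6}$$

For $0<|z|\le1$, define $b_0=I$ and $b_{k+1}=\mathcal M_{\alpha_k}(zb_k)$. Let $U^{(k)}=\Theta_k\cdots\Theta_{L-2}(I\oplus\alpha_{L-1})$, acting on blocks $k,\dots,L-1$.

Multiply $z(b_k\oplus I)-U^{(k)}$ on the left by $\Theta_k^*$. The upper left block becomes $z\alpha_k^*b_k-I$, and its Schur complement is $z(b_{k+1}\oplus I)-U^{(k+1)}$. After $L-1$ steps we reach $zb_{L-1}-\alpha_{L-1}$. Therefore
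$$|\det(z-U_{[L]})|=|\det b_L|\prod_{k=0}^{L-1}|\det(I-z\alpha_k^*b_k)|.\tag{7}$$

We also have $z\hat R_0'-\hat R_1'=\mathcal K^*(z-U_{[L]})\mathcal K$ and $\hat R_0'=\mathcal K^*\mathcal K$, where $\mathcal K=(U^{L-1}E,\dots,E)(I_L\otimes\Gamma_0^{1/2})$. So, on $\mathcal E$, the matrices
$$z\hat R_0'-\hat R_1',\qquad I\oplus(zb_{L-1}-\alpha_{L-1}),\qquad I\oplus b_L\tag{8}$$
differ by left and right factors that are bounded and have bounded inverses. Since $\alpha_{L-1}$ is independent of $b_{L-1}$, Lemma 2 shows that all three satisfy (a).

### 5.2 One step of the recursion

**Lemma 6** *Let $b$ be a deterministic strict contraction, $\alpha$ an $n$-corner and $b^+=\mathcal M_\alpha(b)$. Put $\Lambda=b^*b(I-b^*b)^{-1}$, and define $\Lambda^+$ from $b^+$ in the same way. The eigenvalues of $\Lambda^+$ are distributed as those of*
$$W_2^{-1}YY^*,\qquad Y=\Omega^{1/2}+G,\qquad \Omega=\Lambda^{1/2}W_1\Lambda^{1/2},$$
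*where $G,W_1,W_2$ are independent, and $W_1,W_2$ are Wishart with $n$ and $n-M$ degrees of freedom.*

In other words, the singular values of $b^+$ are sample canonical correlations for $n$ samples, when those of $b$ are the population values.

*Proof.* Exchanging $\alpha$ and $b$ in (6) replaces $F$ by $F^*$. So $b^+$ has the singular values of $\gamma=\mathcal M_b(\alpha)$. By (6) and the invariance of the measure, the density of $\gamma$ with respect to the law of $\alpha$ is $\det(I-b^*b)^n|\det(I+b^*\gamma)|^{-2n}$.

Let $\chi_\kappa$ be the Schur polynomials and $h_\kappa$ the hook products. We use the classical identities
$$\det(I-X)^{-n}=\sum_\kappa\chi_\kappa(I_n)\chi_\kappa(X),\qquad e^{\mathrm{Tr}X}=\sum_\kappa\frac{\chi_\kappa(X)}{h_\kappa},\qquad \mathbb E\chi_\kappa(XW_1)=h_\kappa\chi_\kappa(I_n)\chi_\kappa(X).$$
Averaging over left and right rotations of $\gamma$, by Schur orthogonality, shows that the likelihood ratio of its singular values is
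$$\det(I-b^*b)^n\sum_\kappa\frac{\chi_\kappa(I_n)^2}{\chi_\kappa(I_M)^2}\,\chi_\kappa(b^*b)\chi_\kappa(\gamma^*\gamma).\tag{9}$$

The lemma is true for $b=0$, so we compute the likelihood ratio of the Gaussian model with respect to that case. Given $\Omega$, the same averaging turns the likelihood ratio of $Y$ into
$$e^{-\mathrm{Tr}\,\Omega}\sum_\kappa\frac{\chi_\kappa(\Omega)\chi_\kappa(YY^*)}{h_\kappa^2\chi_\kappa(I_M)^2}.$$
The mean of $e^{-\mathrm{Tr}\,\Omega}\chi_\kappa(\Omega)$ is $\det(I-b^*b)^nh_\kappa\chi_\kappa(I_n)\chi_\kappa(b^*b)$. When $b=0$, the matrix $W=YY^*+W_2$ is Wishart with $n$ degrees of freedom and independent of $B=W^{-1/2}YY^*W^{-1/2}$. Hence $\mathbb E[\chi_\kappa(YY^*)\mid B]=h_\kappa\chi_\kappa(I_n)\chi_\kappa(B)$. We recover (9), with $B$ in place of $\gamma^*\gamma$. ∎

For a probability measure $\sigma$ on $(0,1]$, put
$$\Psi_\sigma(\theta)=\int\log(\cos^2\the\relax\theta+x\sin^2\theta)\,d\sigma(x),\qquad \nu(\sigma)=\int\Big(\frac1x-1\Big)d\sigma(x).$$

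**Lemma 7** *In Lemma 6, let $n/M\to m+1>2$ and $\|b\|\le r<1$. Suppose that the eigenvalue distribution of $b^*b$ tends to a measure $\sigma$ with no atom at $0$. Then that of $b^{+*}b^+$ tends in probability to a measure $\sigma^+$ with no atom at $0$, and*
$$\Psi_{\sigma^+}(\theta^+)=\max_{0\le\theta\le\pi/2}\big\{\Psi_\sigma(\theta)+2m\log\cos(\theta^+-\theta)\big\},\qquad 0\le\theta^+\le\pi/2.\tag{10}$$
*The maximizer is unique. It equals $\pi/2$ if and only if $\theta^+=\pi/2$ and $\nu(\sigma)\le m$. Moreover, $\nu(\sigma^+)=m\nu(\sigma)/(m-\nu(\sigma))$ if $\nu(\sigma)<m$, and $\nu(\sigma^+)=\infty$ otherwise.*

*Proof.* Write $\eta_X(\omega)=\lim M^{-1}\mathrm{Tr}(I+\omega X)^{-1}$. For $t>0$, set
$$J=J(t)=\int\frac{1-x}{1+t^2x}\,d\sigma(x)=\eta_\Lambda(1+t^2).$$
The function $t^2J$ increases from $0$ to $\nu(\sigma)$. Let $t^*\le\infty$ be the supremum of the $t$ with $t^2J<m$, and take $t<t^*$.

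The three operations of Lemma 6 have classical limits. The first and third formulas below express the multiplicativity of the $S$-transform [14], with $S(z)=1/(\lambda+z)$ for a Wishart matrix with $\lambda M$ degrees of freedom, divided by $M$. The second is the information-plus-noise equation [7] for square matrices, and requires $\omega_1J<1$, that is $t<t^*$:
$$\begin{aligned}\eta_{\Omega/M}(\omega_1)&=J,&\omega_1&=(1+t^2)/(m+J),\\ \eta_{YY^*/M}(\omega_2)&=J^+:=J(1-\omega_1J),&\omega_2&=\omega_1/(1-\omega_1J)^2,\\ \eta_{\Lambda^+}(\omega_3)&=J^+,&\omega_3&=\omega_2(m-J^+).\end{aligned}$$
Substitution gives $\omega_3=1+T^2$ and $TJ^+=tJ$, where
$$T=T(t)=\frac{t(m+J)}{m-t^2J}=\tan\Big(\arctan t+\arctan\frac{tJ}m\Big).\tag{11}$$
Since $|(tJ)'|\le1<m$, we have $T'>0$, and $T$ maps $(0,t^*)$ onto $(0,\infty)$.

Put $t=\tan\theta$, so that $\Psi_\sigma'(\theta)=-2tJ$. The function in braces in (10) increases while $\theta+\arctan(tJ/m)<\theta^+$, and decreases afterwards. Its unique maximizer is given by $T(t)=\tan\theta^+$ if $\theta^+<\pi/2$, and by $t=t^*$ if $\theta^+=\pi/2$.

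For $\theta^+<\pi/2$, the derivative of the maximum is $-2m\tan(\theta^+-\theta)=-2tJ=-2TJ^+$. This is the derivative of $\Psi_{\sigma^+}$. Both sides of (10) vanish at $0$, so they agree, and they agree at $\pi/2$ by monotone convergence. Finally, as $t\uparrow t^*$, we have $\sigma^+(\{0\})=\lim J^+=0$ and $\nu(\sigma^+)=\lim T^2J^+=\lim tTJ$, which gives the stated values. ∎

### 5.3 The limit law

Let $r=|z|\in(0,1)$. By Lemma 7, the eigenvalue distribution of $b_k^*b_k$ has a limit $\sigma_k$. Here $\sigma_0=\delta_1$, and $\sigma_{k+1}=\tilde\sigma_k^+$ with parameter $m_k$, where $\tilde\sigma_k$ is the image of $\sigma_k$ under $x\mapsto r^2x$. Since
$$\Psi_{\tilde\sigma_k}(\theta_k)=\log(\cos^2\theta_k+r^2\sin^2\theta_k)+\Psi_{\sigma_k}(\vartheta_k),$$
iterating (10) gives $\int\log x\,d\sigma_L=\Psi_{\sigma_L}(\pi/2)=u(r)$. It also shows that the maximizer in (4) is unique. By the envelope theorem, $u$ is continuously differentiable.

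Condition (a) makes the logarithm uniformly integrable, so $M^{-1}\log|\det b_L|^2\to u(r)$. Given $b_k$, the quantity $M^{-1}\log|\det(I-z\alpha_k^*b_k)|$ has mean zero, by the phase invariance of $\alpha_k$. It tends to zero by concentration on the unitary group.

Now use (7), Lemma 5, and Lemma 4 for $z\hat R_0-\hat R_1$ and for $\hat R_0$. For every $K$ and almost every $z$ in the unit disc,
$$\frac1{ML}\log|\det(z-\hat A)|\to\frac{u(|z|)}{2L}\quad\text{in probability}.$$
With (5), this gives vague convergence in the open unit disc.

It remains to analyse $u$. Put $s=r^{-2}$, and define $p_0=1/d$ and $p_{k+1}=sp_k-(s-1)/m_k$. Summation gives
$$(d-L)\,p_L=1-\sum_{k=1}^L\beta_ks^k.$$
Note that $p_{k+1}\ge0$ implies $p_k>0$. Let $\nu_k=\nu(\tilde\sigma_k)=s\nu(\sigma_k)+s-1$. As long as $p_k>0$, we have
$$\nu_k=(s-1)\Big(\frac1{p_k}-m_k\Big),\qquad\text{hence}\qquad m_k-\nu_k=\frac{m_kp_{k+1}}{p_k}.\tag{12}$$
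Indeed, $\nu_0=s-1$. If (12) holds and $p_{k+1}>0$, Lemma 7 gives $\nu(\sigma_{k+1})=(s-1)(1-m_kp_k)/p_{k+1}$, which yields (12) for $k+1$.

If $r\ge r_*$, then $\nu_k\le m_k$ for all $k$, strictly when $r>r_*$. All the maximizing angles equal $\pi/2$, and $u(r)=2L\log r$. The vague limit thus has mass one and is carried by $|z|\le r_*$. This proves weak convergence.

If $r<r_*$, then $p_L<0$, and (12) together with Lemma 7 gives $m_{L-1}<\nu_{L-1}\le\infty$. The maximizing angles are then interior. Since $T'>0$ and $(t^2J)'>0$, the implicit function theorem, applied at each step, shows that $u$ is real analytic on $(0,r_*)$.

Taking all $\theta_k=\pi/4$ shows that $u$ is bounded below, so $\mu$ has no atom at $0$. The function $ru'(r)/(2L)$ is therefore continuous and nondecreasing, goes from $0$ to $1$ on $[0,r_*]$, and is analytic inside this interval. It is thus absolutely continuous and strictly increasing there. ∎

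## 6 Proof of Theorem 2

Put $Q(w)=\hat R_0-w\hat R_1$, and fix $r>r_*$.

**The unitary model.** We first show that $\sup_{|w|\le1/r}\|Q'(w)^{-1}\|\le C$ w.h.p. By compactness, it suffices to treat each $z=1/w$ separately. The case $|z|>1$ holds because $U_{[L]}$ is a contraction. The case $|z|=1$ follows from (8), because $b_{L-1}$ is then unitary. Let $r_*<|z|<1$.

We use two known results.

* If a family of matrices converges strongly, meaning that the traces and norms of all polynomials converge, it still does so after independent Haar unitary matrices are adjoined. In the limit these are free [6, Theorem 1.4].
* The spectral radius of a bounded $R$-diagonal element equals its $L^2$ norm [9].

Each $\alpha_k$ is a diagonal matrix between two independent Haar matrices. Its ordered singular values converge uniformly to a continuous quantile function [6, Section 2.1.2]. So the $\alpha_k$ converge strongly to free $R$-diagonal elements, with $\|\alpha_k\|_2^2=1/(m_k+1)$.

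Suppose that the limit of $b_k$ is invertible, as it is for $k=0$. Then $\alpha_k(zb_k)^{-1}$ is $R$-diagonal, with squared $L^2$ norm $(\nu_k+1)/(m_k+1)$. This is less than one by (12). So the limits of $zb_k-\alpha_k$ and of $b_{k+1}$ are invertible. By induction and (8), the claim follows. The same bound holds for $Q^\circ$, since $\|Q^\circ-Q'\|\le CN^{-1/2}$.

**White noise.** Let $K=0$. As $Q-Q^\circ$ has bounded rank and norm, the function
$$\rho_N(w)=\frac{\det(I-w\hat A)}{\det(I-w\hat A^\circ)}$$
is w.h.p. holomorphic and bounded on $|w|\le1/r$. The Taylor coefficients of $\log\rho_N$ are $-\tau_k/k$, where $\tau_k=\mathrm{Tr}(\hat A^k-\hat A^{\circ k})$.

Consider the set where the data matrix has norm at most $C\sqrt N$ and $\hat R_0,\hat R_0^\circ\ge I/C$. There $\hat A^k-\hat A^{\circ k}$ has bounded rank, and is $CN^{-1/2}$-Lipschitz in operator norm as a function of the data. So $\tau_k$ is $CN^{-1/2}$-Lipschitz, and it concentrates around a deterministic number.

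The modulation $y_n\mapsto\zeta_j^ny_n$ preserves the law of the data and multiplies $\tau_k$ by $\zeta_j^k$. Choosing $\zeta_j^k$ close to $-1$ shows that $\tau_k\to0$. Since $r>r_*$ is arbitrary, Vitali's theorem gives $\rho_N\to1$ uniformly on $|w|\le1/r$, in probability.

The matrix $(Q^\circ)^{-1}Q$ is thus bounded, its determinant is bounded away from zero, and all but boundedly many of its singular values equal one. Hence $\|Q(w)^{-1}\|\le C$ on $|w|\le1/r$, w.h.p. With Theorem 1, this proves the case $K=0$.

**The signal.** Let $K\ge1$. From now on, $Q$ and $v_j$ refer to the noise $e$ alone. Let $\mathbf X_k$ and $\mathbf E_k$ have columns $x^L_{n+k}$ and $e^L_{n+k}$, for $1\le n\le N$. W.h.p., the poles in $|z|>r$ are the reciprocals of the zeros of the determinant of the Schur complement
$$S_N(w)=\frac1N(\mathbf X_0-w\mathbf X_1)\Big[I-\frac1N\mathbf E_0^*Q(w)^{-1}(\mathbf E_0-w\mathbf E_1)\Big]\mathbf X_0^*.$$
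This matrix is w.h.p. holomorphic and bounded on $|w|\le1/r$. By the theorems of Vitali and Hurwitz, it suffices to prove, for small $w$, that
$$S_N(w)\to(1-c)\sum_{k\ge0}\varphi_kw^kR_k.\tag{13}$$

Given $e$, the entries of $S_N$ are Gaussian quadratic forms with variance $O(1/N)$. Their means change by $o(1)$ if we make $e$ periodic, which is a change of bounded rank. They also change by $o(1)$ if we replace the Toeplitz covariance of $x$ by the circulant one, which is a change of Frobenius norm $o(\sqrt N)$. With $\mathbf a(\zeta)=(1,\dots,\zeta^{L-1})^T$, we obtain
$$S_N(w)=\frac1N\sum_jg_j(w)\,\mathbf a(\zeta_j)\mathbf a(\zeta_j)^*\otimes f(\zeta_j)+o_P(1),$$
where
$$g_j(w)=(1-w\zeta_j)\Big(1-\frac{1-w\zeta_j}N\,v_j^*Q^\circ(w)^{-1}v_j\Big).$$
By modulation, $g_j(w)$ has the law of $g_N(w\zeta_j)$.

Let $q_N(w)$ be the $L\times L$ matrix of normalized block traces of $Q^\circ(w)^{-1}$. The functions $g_N$ and $q_N$ are bounded and holomorphic, and they concentrate by the Lipschitz argument above. Along a subsequence they converge locally uniformly, in probability, to deterministic holomorphic functions $g$ and $q$.

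We have $g(0)=1-c>0$, because $N^{-1}\sum_jv_j^*Q^\circ(0)^{-1}v_j=(M-K)L$. So, for small $w$, removing the $j$-th term from $Q^\circ$ leaves a matrix that is independent of $\xi_j$ and w.h.p. has a bounded inverse. Apply the Sherman–Morrison formula and the concentration of quadratic forms in $\xi_j$, first to $g_N$ and then to the block traces of $Q^\circ(Q^\circ)^{-1}=I$. With the normalized measure on the unit circle, this gives
$$\frac1{g(w)}=\frac1{1-w}+\frac1d\,\mathbf a(1)^*q(w)\mathbf a(1),\qquad \Big(\int g(w\zeta)\,\mathbf a(\zeta)\mathbf a(\zeta)^*\,d\zeta\Big)q(w)=I_L.$$

Write $1/g=\sum\psi_kw^k$. The integral is a triangular Toeplitz matrix, so $q(w)$ has $\psi_kw^k$ on its $k$-th upper diagonal and zeros below the diagonal. The first equation becomes $\psi_k=1+(L-k)_+\psi_k/d$. Hence $\psi_k=d/(d-(L-k)_+)$, and
$$\frac{1-w}{g(w)}=\frac1{1-c}\Big(1-\sum_{k=1}^L\beta_kw^k\Big).$$
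Every subsequential limit is thus $g=(1-c)\varphi$, which proves (13). ∎

## 7 Proof of Theorem 3

Put $H(w)=\hat R_L-w\hat R_{L+1}$. In the periodic model, after reversing the block columns,
$$H^\circ(w)=(\Gamma_{i+j+1}-w\Gamma_{i+j+2})_{0\le i,j<L},$$
and likewise in the unitary model. Let $H_k$ be the leading submatrix with $k$ block rows and columns, and let $S_k$ be the Schur complement of $H_{k-1}$ in $H_k$. The largest lag in $H_k$ is $l=2k$ if $w\ne0$, and $l=2k-1$ if $w=0$. It occurs only in the last diagonal block.

**Existence of the limit.** In the unitary model, Lemma 1 shows that $S_k$ is a nonzero multiple of $P_l(\alpha_{l-1}+B)Q_l$, with $B$ independent of $\alpha_{l-1}$. On $\mathcal E$, the block inversion formula gives, for $\varepsilon\le1$,
$$\mathcal N(H_k,\varepsilon^3/C)\le3\,\mathcal N(H_{k-1},\varepsilon)+\mathcal N(S_k,\varepsilon).$$
Condition (a) follows from Lemma 2 by induction.

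In the periodic model, $\det H_k$ is a nonzero polynomial. Indeed, if $\Xi$ and $\Xi^*$ are treated as independent variables, then $\Gamma_1,\dots,\Gamma_{2L}$ can take arbitrary values. Write $d\log\det H_k=\sum_{i=1}^l\mathrm{Tr}\,V_i\,d\Gamma_i$, so that $V_l$ is a fixed nonzero multiple of $S_k^{-1}$. Then
$$N\,\partial_{\bar\xi_j}\log\det H_k=\sum_i\zeta_j^iV_i\xi_j .$$
By Lemma 3, these vectors have norm at most $N^C$ w.h.p. Since $(\Gamma_{i-i'})\ge I/C$, the same is true of the $V_i$. Block inversion now gives (b).

The matrices $Z$ and $\Xi^*\Xi/N$ are asymptotically free [14]. So the singular value distribution of $H(w)$ has a limit, which is weakly continuous in $w$. By (a) and Lemma 4, in the unitary model and for every $K$,
$$M^{-1}\log|\det H(w)|\to v(w)\quad\text{in probability}.$$
The function $v$ is finite and upper semicontinuous. It is radial, by modulation. With (5), we obtain tightness, and weak convergence to the law $\tilde\mu$ with potential $\log|z|+(v(1/z)-v(0))/L$.

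We prove below that $v(w)>v(0)$ for all $w\ne0$. If $\tilde\mu$ had bounded support, $v$ would agree almost everywhere with a radial harmonic function in a punctured neighbourhood of $0$. Being bounded there, this function would be a constant larger than $v(0)$. This contradicts upper semicontinuity.

**Small singular values.** Take $w=0$ in the unitary model, and write $H=H'(0)$ and $S=S_L$. The matrices $Z^{-i}\Xi^*\Xi Z^i/N$ are asymptotically free for distinct $i$, as in [13]. So the cross-covariance of two disjoint sets of lags has the same limit singular value distribution as for independent Gaussian data.

In the independent case, this matrix is a Gaussian matrix times a well conditioned one. Consequently:

* $\mathcal N(H,\varepsilon)\ge\kappa\varepsilon M$ w.h.p., for some $\kappa>0$ and each small $\varepsilon$;
* the rectangular matrices $H_{\rm top}$ and $H_{\rm left}$, obtained by deleting the last block row or column, have only $o_P(M)$ singular values below some $\delta>0$.

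Start from a space of dimension at least $\kappa\varepsilon M$ on which $|Hy|\le\varepsilon|y|$. After we impose $o(M)$ linear conditions, the projection $\tilde y$ of $y$ onto $\ker H_{\rm top}$ satisfies $|\tilde y-y|\le\varepsilon|y|/\delta$. Hence $|H\tilde y|\le C\varepsilon|\tilde y|$.

Write $\tilde y=(\tilde y_1,x)$, where $x$ is the last block. After $o(M)$ further conditions, $|H_{\rm left}\tilde y_1|\ge\delta|\tilde y_1|$, which forces $|\tilde y|\le C|x|$ for small $\varepsilon$. As $H\tilde y=(0,Sx)$, we get $|Sx|\le C\varepsilon|x|$ on a space of dimension $\kappa\varepsilon M-o(M)$.

Put $B=Q_{2L}S^{-1}P_{2L}$. We have shown that, for some $\kappa'>0$ and each large $T$, w.h.p. at least $k=\lfloor\kappa'M/T\rfloor$ singular values of $B$ exceed $T$.

**Strict inequality.** Let $\alpha=\alpha_{2L-1}$. It enters $H'(w)$ only through the term $-wP_{2L}\alpha Q_{2L}$ in the last diagonal block. Average $\log|\det H'(we^{i\theta})|$ over $\theta$ and $\alpha$. The average is at most $Mv(w)+o_P(M)$, since the normalized logarithms are bounded above and converge in probability.

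By phase invariance, we may drop $e^{i\theta}$ from the term containing $\alpha$. Subharmonicity in the remaining variable then bounds the average below by
$$\log|\det H|+\mathbb E_\alpha\log|\det(I-w\alpha B)|.$$
The last expectation depends only on the singular values of $B$. It is nondecreasing in each of them, being subharmonic and radial in each diagonal entry of $B$. We may therefore replace $B$ by $T$ times a projection of rank $k$. By Jensen's formula, the expectation is then
$$\mathbb E\sum_{i=1}^k\log^+(T|w\lambda_i|),$$
where the $\lambda_i$ are the eigenvalues of a $k\times k$ corner of a Haar unitary matrix of size at most $N$.

By [22], or by Section 5 with $L=1$, these eigenvalues asymptotically fill a disc of radius at least $\sqrt{\kappa'/(dT)}$. For $T>d/(\kappa'|w|^2)$, the expectation is thus at least a positive multiple of $M$. Hence $v(w)>v(0)$. ∎

## 8 Conclusion

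For complex Gaussian data and a fixed number of lags, we have described the poles of the two untruncated subspace algorithms. When $d>L+1$, the regression algorithm fills the disc of radius (3) according to the law (4), and the poles outside this disc converge to the zeros of $\Delta$. When $d>2L+1$, the Ho–Kalman algorithm returns a positive proportion of poles beyond any given radius. An explicit formula for this second law, the effect of truncation, and the cases of growing $L$ or of real or non-Gaussian data remain to be studied.
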